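# Limits of robust estimation of latent tree models: Learning the topology from inexact expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mossel, Roch and Sly estimate a balanced latent tree with $n$ leaves in the Kesten–Stigum regime from $O(\log^2 n)$ samples, computing averages to constant accuracy on a fresh block at every level. We determine how far this scheme can be compressed. In each round, an algorithm may ask for the expectations of $n^t$ arbitrary $[0,1]$-valued functions of the leaves, and receives them with adversarial error $\varepsilon$. For Gaussian and two-state symmetric models on balanced binary trees with edge weights in $[f,g]$, $0<f\le g<\ln\sqrt2$, finding the topology takes
$$(1+o(1))\,\frac{2g\log_2 n}{\ln (t/\varepsilon)}$$
rounds, provided $t\ge5$, $\varepsilon\to0$ and $t/\varepsilon=n^{o(1)}$. For reversible models with a known rate matrix, the same holds up to constant factors. Moreover, order $\log^2 n$ samples are necessary for any such procedure that answers each round from a fresh block sized by Hoeffding's inequality and a union bound.

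## 1 Introduction

**Background.** In a latent tree model, a Markov process runs along the edges of an unknown tree and is observed at the leaves. Recovering the tree from independent samples is a basic task in phylogenetics and in the study of graphical models. Correlations decay exponentially with distance, so methods that estimate each leaf-to-leaf distance separately use polynomially many samples on deep trees [ESSW99].

One can do much better when all edge weights are below $\ln\sqrt2$, the Kesten–Stigum (KS) regime. Mossel's algorithm [Mos04] alternates between building a few levels and inferring the hidden states on top of them. Mossel, Roch and Sly [MRS11] made this approach robust to errors in the estimated parameters. They obtained $O(\log^2n)$ samples for Gaussian and reversible models on balanced trees, with no discretization of the weights.

**The second logarithm.** The procedure of [MRS11] sees its data through empirical averages, and needs each average only to constant accuracy. One factor of $\log n$ pays for a union bound over polynomially many averages. The other arises because the functions averaged at one level depend on the results at the previous level, so that each level gets new samples. The authors identify this as the obstacle to improving their bound.

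Could better test functions remove the second factor? They may be nonlinear and involve all the leaves. In the KS regime even the sum of the leaves carries information about the root, so one might hope to reach the top of the tree in a few rounds.

**Our contributions.** We show that this is impossible when errors are controlled only in size, that is, in the statistical query model of Kearns [Kea98]. For the Gaussian and two-state symmetric models, as long as $t/\varepsilon$ is below a small power of $n$, a round of $n^t$ queries of accuracy $\varepsilon$ reveals at most
$$\frac{\ln(t/\varepsilon)}{2g}+O(1)$$
new levels of a random balanced tree with edge weight $g$. This holds until only a small fraction of the levels remains. In the KS regime we give an algorithm that attains this rate asymptotically. Thus precision and the logarithm of the number of queries are interchangeable. For other reversible models, our lower bound has a power of $t$ in place of $t$.

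It follows that the $\log^2 n$ bound of [MRS11] is optimal for the fresh-block method, whatever functions are averaged (Corollary 2). This is a statement about the method. Algorithms that use more about the sampling errors achieve $O(\log n)$ samples for the two-state model [Mos04] and for discretized weights [DMR11, Roc10].

**Further related work.** Adaptive and nonadaptive statistical queries were separated in [KLNRS11], using a problem built from parities. Mossel [Mos16] proved lower bounds for "shallow" algorithms on trees. These concern low-order statistics of labeled data outside the KS regime. Koehler and Mossel [KM22] gave a statistical query algorithm for an unknown tree, and low-degree lower bounds, for channels with second eigenvalue zero. We know of no published lower bound on the number of rounds of statistical queries needed to learn a latent tree topology. The sources of our techniques are given in Section 1.3.

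### 1.1 Definitions

**Trees and models.** We work on the complete binary tree of height $h$, with leaf set $\mathcal L$ of size $n=2^h$. Heights are counted from the leaves. Edges have weights $\tau_e>0$, and $\tau(u,v)$ is the weight of the path from $u$ to $v$. The states $Z_v$ follow one of two models.

- *Gaussian.* The root is $N(0,1)$. Given the state $z$ of a parent, its child across $e$ is $N(e^{-\tau_e}z,\,1-e^{-2\tau_e})$.
- *General time-reversible (GTR).* Fix a finite rate matrix $Q$ with positive off-diagonal entries, reversible with respect to $\pi$, with second eigenvalue $-1$. The root has law $\pi$, and $e$ has transition matrix $e^{\tau_eQ}$. The symmetric two-state case is the *CFN model*.

A *labeling* is a bijection $\sigma:[n]\to\mathcal L$, and a sample is $Z\circ\sigma=(Z_{\sigma(i)})_{i\in[n]}$. Let $\mathcal T_\ell=\mathcal T_\ell(\sigma)$ be the leaf-labeled forest of subtrees of height $\ell$, with components and children unordered. The *topology* is $\mathcal T_h$.

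**Definition 1 (Query algorithm).** A *query* is a measurable $[0,1]$-valued function $\varphi$ of a sample. An *answer of tolerance* $\varepsilon$ is any number within $\varepsilon$ of $\mathbb E\varphi(Z\circ\sigma)$. An algorithm with *schedule* $(N_i,\varepsilon_i)_{i\le r}$, where $N_i\ge1$ and $0<\varepsilon_i\le1$, submits at most $N_i$ queries in round $i$ and then receives answers of tolerance $\varepsilon_i$. The schedule is fixed in advance. Queries may depend on earlier rounds and on private randomness. Computation is unrestricted.

An algorithm *solves the problem on $[f,g]$* if it outputs the topology with probability at least $1/2$ for all labelings, all weights in $[f,g]$ and all valid ways of answering. Once its unbounded statistics are truncated, the procedure of [MRS11] is a query algorithm with $O(\log n)$ rounds, polynomially many queries and constant tolerance.

### 1.2 Results

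The lower bound holds even if everything except the labeling is known.

**Theorem 1 (Main Result: Lower Bound).** *Fix a Gaussian or GTR model. There is $B\ge1$, with $B=1$ for the Gaussian and CFN models, such that for all $g>0$ and $\delta\in(0,1)$ there are $c,C>0$ for which the following holds for large $n$.*

*Let all weights equal $g$ and let $\sigma$ be uniform. Consider an algorithm with schedule $(N_i,\varepsilon_i)_{i\le r}$, and put $t_i=\max\{1,\log_nN_i\}$. Suppose that $r\le n^c$, that $t_i/\varepsilon_i\le n^c$ for all $i$, and that*
$$\sum_{i:\,N_i>n^c}\ln\frac{C\,t_i^B}{\varepsilon_i}\le(1-\delta)\,2gh. \tag{1}$$
*Then there is a valid way of answering under which the algorithm finds the topology with probability at most $n^{-c}$.*

**Theorem 2 (Main Result: Upper Bound).** *Fix the Gaussian model or a GTR model with known $Q$. Let $0<f\le g<\ln\sqrt2$ and $\delta>0$. There is $\varepsilon_0>0$ such that, for large $n$, all $\varepsilon\le\varepsilon_0$ and all $t\ge5$, the problem on $[f,g]$ can be solved in*
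$$\left\lceil(1+\delta)\frac{2gh}{\ln(t/\varepsilon)}\right\rceil$$
*rounds of at most $n^t$ queries of tolerance $\varepsilon$.*

The two theorems immediately give the following.

**Corollary 1 (Number of Rounds).** *In the setting of Theorem 2, let $t\ge5$ and $t/\varepsilon=n^{o(1)}$. Let $r^\star$ be the least number of rounds of $n^t$ queries of tolerance $\varepsilon$ that solve the problem on $[f,g]$. If $\varepsilon$ is below a suitable constant, then $r^\star=\Theta(\log n/\log(t/\varepsilon))$. If $\varepsilon\to0$, then*
$$r^\star=(1+o(1))\frac{2g\log_2n}{\ln(t/\varepsilon)}$$
*for the Gaussian and CFN models, and also for every GTR model when $\ln t=o(\ln(1/\varepsilon))$.*

Suppose round $i$ is answered by averaging over $K_i$ fresh samples. Hoeffding's inequality and a union bound give the failure probability $2N_ie^{-2K_i\varepsilon_i^2}$, which is below $1$ only if $2K_i>\varepsilon_i^{-2}\ln(2N_i)$. We therefore call $\sum_i\varepsilon_i^{-2}\ln(2N_i)$ the *fresh-block cost* of the schedule.

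**Corollary 2 (Fresh Blocks).** *In the setting of Theorem 2, the least fresh-block cost of an algorithm solving the problem on $[f,g]$ is $\Theta(\log^2n)$. The minimum is over all schedules.*

Theorem 1 rests on a statement about one query. Put $F(\sigma)=\mathbb E\varphi(Z\circ\sigma)$ and $\rho=e^{-g}$.

**Theorem 3 (Locality).** *Fix a Gaussian or GTR model, let all weights equal $g>0$, and let $\sigma$ be uniform. There are $c,C>0$, and $B$ as in Theorem 1, such that the following holds for large $n$. For every query, every $0\le\ell\le h$ and every $1\le t\le n^c$,*
$$\mathbb P\left[\,|F-F_\ell|>Ct^B\rho^{2\ell}+n^{-c}\right]\le4n^{-t},$$
*where $F_\ell$ is a conditional median of $F$ given $\mathcal T_\ell$. Moreover, $\operatorname{Var}F\le n^{-c}$.*

### 1.3 Proof Overview

**Fixing a few labels.** Suppose that rearranging the subtrees of height $\ell$ changes $F$ noticeably on a set of labelings of density $n^{-t}$. After fixing the positions of $O(t)$ labels, this set becomes *global*: fixing further labels cannot increase its density much. This is a standard step; see e.g. [GLMWZ16]. By an inequality of Keevash and Lifshitz [KL23], a global set has little weight in low degrees.

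**Spectral decay.** Our main estimate is that, for any query, the degree-$d$ part of $F$ has size $n^{-\Omega(d)}$, after a small uniform perturbation of $F$. Hence a global set cannot bias $F$. Playing such decay against a level-$d$ inequality follows the pattern of [GKKRW07]. We bound eigenvalues by passing to functions of $d$ labels, as in [BKLM21].

**The remaining leaves.** The query is left with $O(t)$ leaves in known positions and the unordered collection of all other leaf states. We show that these two are nearly independent. The law of $O(t)$ leaves depends on the tree above height $\ell$ by only $O(t^B\rho^{2\ell})$.

**The algorithm.** We use the level-by-level scheme of [Mos04, MRS11] with flow estimators [MP03]. Tolerance $\varepsilon$ gains about $\ln(1/\varepsilon)/2g$ levels directly. To gain $\ln t/2g$ more, we make the estimators so sparse that all candidates for them can be queried in advance.

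## 2 Locality of a Query

In this section all weights equal $g$, and $n$ is large. Constants $c,C$ may depend on the model and on $g$, and may change from line to line. A quantity is *negligible* if it is at most $n^{-c}$ in absolute value, uniformly over the query and all other choices. Total variation distance is denoted by $d_{\rm TV}$.

### 2.1 Small Sets of Leaves

**Lemma 1 (Small Sets).** *Let $S$ be a set of $k$ leaves.*

1. *If $S$ lies below a vertex $v$ of height $j\ge1$, then the conditional law of $Z_S$ given $Z_v$ is at expected distance at most $Ck^C\rho^j$ from the law of $Z_S$.*
2. *The law of $Z_S$ is within $Ck^B\rho^{2\ell}$ of the product of its marginals on the subtrees of height $\ell$. Here $B$ depends only on the model, and $B=1$ for the Gaussian and CFN models.*

**Proof:** *Gaussian model.* Given $Z_v$, the vector $Z_S$ has covariance at least $(1-\rho^2)I$, and each coordinate has mean $\rho^jZ_v$. So $I(Z_v;Z_S)\le Ck\rho^{2j}$, and Pinsker's inequality gives part 1. In part 2, both covariance matrices are at least $(1-\rho^2)I$, and their difference has Frobenius norm at most $k\rho^{2\ell}$. The formula for Gaussian relative entropy and Pinsker's inequality give the claim.

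*GTR model.* Let $p=(\min_z\pi_z)^{-1/2}$. For a vertex $v$, let $S_v$ be the part of $S$ below $v$. Let $D(v)$ be the largest standard deviation of $\mathbb E[\psi(Z_{S_v})\mid Z_v]$ over $[0,1]$-valued $\psi$.

Let $v_1,v_2$ be the children of $v$, with $k_i=|S_{v_i}|$ and $k_1\ge k_2$. Write $P^i$ for the law of $Z_{S_{v_i}}$, and $P^i_z$ for its law given $Z_v=z$. Crossing an edge contracts standard deviations by $\rho$, so $d_{\rm TV}(P^2_z,P^2)\le p\rho D(v_2)$ for all $z$. Replacing $P^1_z\otimes P^2_z$ by $P^1_z\otimes P^2$ gives
$$D(v)\le\rho\,\big(D(v_1)+pD(v_2)\big).$$
Since $k_1^p+pk_2^p\le(k_1+k_2)^p$, induction yields $D(v)\le|S_v|^p\rho^j$ at height $j$. Thus conditioning on any value of $Z_v$ moves the law of $Z_{S_v}$ by at most $\Delta_v:=p|S_v|^p\rho^j$. This proves part 1.

For part 2, condition on the states at height $\ell$. Write each factor of the resulting product law as its marginal plus a signed measure of norm at most $2\Delta_v$. Expand and average. The terms with exactly one signed factor vanish. Those with two or more have total norm at most $e^x-1-x$, where $x=2\sum_v\Delta_v\le2pk^p\rho^\ell$. This is at most $x^2$ if $x\le1$, and the claim is trivial otherwise. So $B=2p$ works.

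*CFN model.* Take the states to be $\pm1$, and put $m_v=\mathbb E[Z_v\mid Z_{S_v}]$ at height $\ell$. By [EKPS00], $I(Z_v;Z_{S_v})\le\sum_{a\in S_v}I(Z_v;Z_a)$. Hence $\mathbb Em_v^2\le2|S_v|\rho^{2\ell}$. The density of $Z_S$ with respect to the product of its marginals is
$$\sum_U\mathbb E\Big[\prod_{v\in U}Z_v\Big]\prod_{v\in U}m_v,$$
where $U$ ranges over sets of vertices of height $\ell$. The terms are orthogonal, and those with $|U|=1$ vanish. So the $\chi^2$-divergence is at most $e^x-1-x$ with $x=2k\rho^{2\ell}$, which gives $B=1$. ∎

### 2.2 Colorings

We now generate the leaves from a coloring with few colors, and add rare erasures. Let $M$ be the transition kernel of an edge of weight $g/2$.

**Lemma 2 (Colors and Erasures).** *There are a constant $\eta\in(0,1/4)$, a set $\mathcal A$ of at most $2h^2+1$ states, a state $o\in\mathcal A$, and a kernel from states to $\mathcal A$, with the following property. Independently for each leaf $a$, draw a color $W_a$ by applying this kernel to the state of its parent, and then draw $Y_a$ from*
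$$K(W_a,\cdot):=(1-\theta)M(W_a,\cdot)+\theta M(o,\cdot),\qquad\theta=n^{-1+2\eta}.$$
*Replacing $Z_{\mathcal L}$ by $Y$ changes the joint law of all states by a negligible amount.*

**Proof:** First ignore the erasures, that is, take $\theta=0$. In a GTR model, let $W_a$ be the state at the midpoint of the edge above $a$, and let $o$ be any state.

In the Gaussian model, let $o=0$ and let $m(z,w)$ be the density of $M$. Given the parent state $z$, draw $W'_a\in h^{-1}\mathbb Z$ with probabilities proportional to $m(z,\cdot)$. By Poisson summation, the Riemann sum of mesh $1/h$ of a Gaussian density of fixed variance is $1+O(e^{-ch^2})$, uniformly in the mean. Hence
$$\mathbb P[W'_a=w\mid z]=(1+O(e^{-ch^2}))\,h^{-1}m(z,w). \tag{2}$$
As a function of $w$, the product $m(z,w)m(w,y)$ is also a multiple of a Gaussian density of fixed variance. So applying $M$ to $W'_a$ reproduces the true transition density up to a factor $1+O(e^{-ch^2})$. Let $W_a$ be $W'_a$ truncated to $[-h,h]$. The total error is $O(ne^{-ch^2})$.

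Now restore $\theta$. Let $\chi(s)$ be the $\chi^2$-divergence of $M(o,\cdot)$ from $M(s,\cdot)$. For $0<\kappa<1$, the squared Hellinger distance between $M(s,\cdot)$ and $K(s,\cdot)$ is at most
$$\min\{2\theta,\theta^2\chi(s)\}\le2\theta^{1+\kappa}\chi(s)^\kappa.$$
In a GTR model $\chi$ is bounded, and in the Gaussian model $\chi(s)\le e^{\rho s^2/(1-\rho)}$. In both cases $\mathbb E\chi(W_a)^\kappa\le C$ for a small constant $\kappa$. Squared Hellinger distance is subadditive over products. Conditioning on the internal states and on $W$, we find that the erasures cost at most $(Cn\theta^{1+\kappa})^{1/2}$ in total variation. This is negligible for small $\eta$. ∎

Put $p_s=\mathbb P[W_a=s]$ and $\xi_s(a)=\mathbf 1\{W_a=s\}-p_s$. For functions on tuples of leaves, $\|\cdot\|$ is the unnormalized Euclidean norm.

**Lemma 3 (Multilinear Forms).** *There are a constant $\alpha>0$ and an event $\mathcal H$, whose complement has negligible probability, such that for all $1\le k\le n^{1-\eta}$, all $s\in\mathcal A^k$ and all $u:\mathcal L^k\to\mathbb R$,*
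$$\mathbb E\Big[\mathbf 1_{\mathcal H}\Big(\sum_{a\in\mathcal L^k}u(a)\prod_{i=1}^k\xi_{s_i}(a_i)\Big)^2\Big]\le n^{(1-\alpha)k}\|u\|^2 .$$

**Proof:** Call the subtrees of height $j=\lfloor\eta h/2\rfloor$ *blocks*. In the Gaussian model, let $\mathcal H$ be the event that all states at height $j$ lie in $[-h,h]$. In a GTR model, let it be the sure event. Given the states at height $j$, the blocks are independent. On $\mathcal H$, each $\xi_s(a)$ has conditional mean at most $\omega:=Ch\rho^j\le n^{-c}$ in absolute value.

The left side is the quadratic form of the symmetric matrix
$$\Gamma(a,b)=\mathbb E\Big[\mathbf 1_{\mathcal H}\prod_i\xi_{s_i}(a_i)\xi_{s_i}(b_i)\Big],$$
so it suffices to bound the absolute row sums. Fix $a$. Call $i$ *isolated* if the block of $b_i$ contains no entry of $a$ and no other entry of $b$. Then $|\Gamma(a,b)|\le\omega^{\#\text{isolated}}$.

Choose $b_1,\dots,b_k$ independently and uniformly. Say that $b_i$ *collides* if its block contains an entry of $a$ or an earlier entry of $b$. Given the past, this has probability at most $2k2^j/n\le2n^{-\eta/2}$. The number of non-isolated indices is at most twice the number of collisions. Therefore
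$$n^{-k}\sum_b|\Gamma(a,b)|\le\omega^{k/2}+2^k(2n^{-\eta/2})^{k/4}\le n^{-\alpha k}$$
for a suitable $\alpha>0$. ∎

**Lemma 4 (Rare Colors).** *There are constants $0<\beta\le\min\{\alpha,\eta\}/2$ and $\beta'>0$, a set $\mathcal A_0\subseteq\mathcal A$, and an event $\mathcal G\subseteq\mathcal H$ whose complement has negligible probability, such that:*

1. *On $\mathcal G$, each color in $\mathcal A_0$ occurs at least $n^{1-\beta}$ times.*
2. *The set $\mathcal R=\{a:W_a\notin\mathcal A_0\}$ satisfies $\mathbb P[\mathcal G,\ S\subseteq\mathcal R]\le n^{-\beta'|S|}$ for every $S\subseteq\mathcal L$.*

**Proof:** If $a,b$ lie in different subtrees of height $j\ge1$, their parents are at least $2j$ edges apart, so $|\mathbb E\xi_s(a)\xi_s(b)|\le\rho^{2j}$. Taking $j=\lfloor h/2\rfloor$ shows that the empirical frequency of each color has variance at most $n^{-1/2}+\rho^{h-1}$. Let $\mathcal A_0=\{s:p_s\ge2n^{-\beta}\}$. For small $\beta$, Chebyshev's inequality shows that the conclusion of part 1 fails with negligible probability. Let $\mathcal G$ be the event that this conclusion and $\mathcal H$ hold. In a GTR model $\mathcal A_0=\mathcal A$, and we are done.

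In the Gaussian model, (2) shows that every color outside $\mathcal A_0$ has absolute value at least $\sqrt{\beta\ln n}$. Fix a constant $j$ with $4\rho^{j-1}\le\sqrt\beta$. Add to $\mathcal G$ the requirement that all states at height $j$ have absolute value at most $2\sqrt{\ln n}$. This fails with probability at most $2/n$.

Condition on such states. By (2), $W'_a$ is, up to a factor $1+o(1)$, a discretized Gaussian with variance in $[1-\rho,1]$ and mean at most $\frac12\sqrt{\beta\ln n}$ in absolute value. So $a\in\mathcal R$ with conditional probability at most $n^{-\beta/9}$. Any $S$ contains at least $2^{-j}|S|$ leaves in distinct subtrees of height $j$, and these are conditionally independent. Take $\beta'=2^{-j}\beta/9$. ∎

### 2.3 Spectral Decay

Let $J$ be a tuple of distinct labels and $a$ a tuple of distinct leaves of the same length. Let $\Sigma_{J,a}=\{\sigma:\sigma(J)=a\}$, with the uniform probability measure. It is a copy of a symmetric group.

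Let $V_d$ be the span of the functions on $\Sigma_{J,a}$ that depend on the positions of at most $d$ labels. Write $\psi^{=d}$ for the projection of $\psi$ onto $V_d\cap V_{d-1}^\perp$, and $\psi^{>d}$ for its projection onto $V_d^\perp$.

For $w\in\mathcal A^n$, let $G(w)$ be the integral of $\varphi$ against $\bigotimes_iK(w_i,\cdot)$, and define
$$\widetilde F(\sigma)=\mathbb E[\mathbf 1_{\mathcal G}\,G(W\circ\sigma)].$$
By Lemmas 2 and 4, $\sup_\sigma|F-\widetilde F|$ is negligible.

**Proposition 1 (Spectral Decay).** *Let $|J|\le\sqrt n$ and $D=\lfloor n^{1-\eta}\rfloor$. On $\Sigma_{J,a}$,*
$$\|\widetilde F^{=d}\|_2^2\le n^{-cd}\quad(1\le d\le D),\qquad\|\widetilde F^{>D}\|_2^2\le e^{-n^\eta/2}.$$

**Proof:** Let $\mathcal L'$ be the set of leaves not in $a$.

*Reduction to tuples.* Let $P_W$ be the operator that averages over the color-preserving permutations of $\mathcal L'$. It acts on functions of $\sigma$ and on functions of tuples of leaves. It is an orthogonal projection, preserves each $V_d$, and fixes $\sigma\mapsto G(W\circ\sigma)$. Put $\overline P=\mathbb E[\mathbf 1_{\mathcal G}P_W]$. For $\psi=\widetilde F^{=d}$,
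$$\|\psi\|_2^2=\mathbb E\big[\mathbf 1_{\mathcal G}\langle G(W\circ\cdot),P_W\psi\rangle\big]\le\langle\psi,\overline P\psi\rangle^{1/2}.$$
Thus $\|\widetilde F^{=d}\|_2^2$ is at most the top eigenvalue of $\overline P$ on $V_d\cap V_{d-1}^\perp$.

Let $\psi_0$ be a corresponding eigenfunction. Since $0\ne\psi_0\in V_d$, there is a $d$-tuple $J'$ of free labels for which $u(b)=\mathbb E[\psi_0\mid\sigma(J')=b]$ is not identically zero. The map $\psi_0\mapsto u$ commutes with permutations of $\mathcal L'$, so $u$ is an eigenfunction with the same eigenvalue. Extend $u$ by zero to $\mathcal L^d$. As $\psi_0\perp V_{d-1}$, the sum of $u$ over any one coordinate vanishes. It remains to show that such a function satisfies
$$\mathbb E[\mathbf 1_{\mathcal G}\|P_Wu\|^2]\le n^{-cd}\|u\|^2. \tag{3}$$

*Degrees up to $D$.* For a sequence $s$ of colors, let $O_s$ be the set of tuples of distinct leaves of $\mathcal L'$ with those colors. Then
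$$\|P_Wu\|^2=\sum_{s\in\mathcal A^d:\,O_s\neq\emptyset}\frac1{|O_s|}\Big(\sum_{x\in O_s}u(x)\Big)^2 .$$
Group the terms by $I=\{i:s_i\in\mathcal A_0\}$, and note that $O_s=O_{s_I}\times O_{s_{I^c}}$. Cauchy–Schwarz in the second factor gives $\|P_Wu\|^2\le\sum_{I\subseteq[d]}T_I$ on $\mathcal G$, where
$$T_I=\sum_{y\in\mathcal R^{I^c}}\ \sum_{s\in\mathcal A_0^I}\frac1{|O_s|}\Big(\sum_{x\in O_s}u(x,y)\Big)^2 .$$

If $|I|\le d/2$, Cauchy–Schwarz again gives $T_I\le\sum_{x,y}u(x,y)^2\mathbf 1\{y\in\mathcal R^{I^c}\}$. Only tuples with distinct entries contribute, so Lemma 4 yields
$$\mathbb E[\mathbf 1_{\mathcal G}T_I]\le n^{-\beta'd/2}\|u\|^2.$$

If $|I|>d/2$, extend the outer sum to all $y\in\mathcal L^{I^c}$. On $\mathcal G$ we have $|O_s|\ge(n^{1-\beta}-|J|-d)^{|I|}\ge(n^{1-\beta}/2)^{|I|}$. Because the coordinate sums of $u$ vanish,
$$\sum_{x\in O_s}u(x,y)=\sum_{x\in\mathcal L^I}u(x,y)\prod_{i\in I}\xi_{s_i}(x_i).$$
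Lemma 3, applied for each $y$ and $s$, now gives
$$\mathbb E[\mathbf 1_{\mathcal G}T_I]\le(2|\mathcal A|n^{\beta-\alpha})^{|I|}\|u\|^2\le n^{-\alpha d/8}\|u\|^2 .$$
Summing over the $2^d$ sets $I$ proves (3).

*Degrees above $D$.* Fix $W$, and let $\hat p$ be its empirical distribution on $\mathcal L'$. For any bounded $\psi$,
$$\operatorname{Var}_{\hat p}(K\psi)\le(1-\theta)^2\operatorname{Var}_{\hat pM}(\psi)\le(1-\theta)\operatorname{Var}_{\hat pK}(\psi).$$
View $G$ as a function of the colors of the free labels, and give these the product law with marginal $\hat p$. The displayed contraction tensorizes over the Efron–Stein decomposition. So $G$ is within squared $L^2$ distance $(1-\theta)^D$ of a sum of functions of at most $D$ coordinates.

The law of these colors under a uniform $\sigma\in\Sigma_{J,a}$ is the same product law, conditioned on having empirical distribution $\hat p$. That is the most likely empirical distribution, so it has probability at least $(n+1)^{-|\mathcal A|}$. Hence
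$$\|G(W\circ\cdot)^{>D}\|_2^2\le(n+1)^{|\mathcal A|}e^{-\theta D}\le e^{-n^\eta/2}.$$
Averaging over $W$ finishes the proof. ∎

A subset $\mathcal E$ of a symmetric group, of density $\mu>0$, is *$\Lambda$-global* if its conditional density is at most $\Lambda^k\mu$ whenever the images of $k$ points are prescribed, for every $k$. We use the following theorem.

**Level-$d$ inequality [KL23].** *There is an absolute constant $C$ such that, if $\Lambda>1$, the set $\mathcal E\subseteq S_m$ is $\Lambda$-global of density $\mu$, and $1\le d\le\min\{\frac18\ln(1/\mu),10^{-5}m\}$, then*
$$\|\mathbf 1_{\mathcal E}^{=d}\|_2^2\le\mu^2\big(C\Lambda^4d^{-1}\ln(1/\mu)\big)^d .$$

**Proposition 2 (Global Sets).** *There is $c_1>0$ with the following property. If $|J|\le\sqrt n$ and $\mathcal E\subseteq\Sigma_{J,a}$ is $n^{c_1}$-global of density $\mu\ge e^{-n^{c_1}}$, then $\mathbb E[F\mid\mathcal E]-\mathbb E[F\mid\Sigma_{J,a}]$ is negligible.*

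**Proof:** Let $\psi=\mathbf 1_{\mathcal E}/\mu$. For every $d\ge1$ we have $\|\psi^{=d}\|_2^2\le(Cn^{5c_1})^d$. For $d\le\frac18\ln(1/\mu)$ this is the level-$d$ inequality, and for larger $d$ it follows from $\|\psi\|_2^2=1/\mu\le e^{8d}$. By Proposition 1,
$$|\langle\psi-1,\widetilde F\rangle|\le\sum_{d=1}^D(Cn^{5c_1-c})^{d/2}+e^{n^{c_1}/2-n^\eta/4}.$$
This is negligible for small $c_1$. ∎

### 2.4 The Remaining Leaves

On $\Sigma_{J,a}$, the query still sees the empirical distribution of the other leaves. The erasures let us decouple it from $Z_a$.

**Proposition 3 (Decoupling).** *There is $c_2>0$ such that, for every query and every $J$ with $|J|\le n^{c_2}$, there is a $[0,1]$-valued function $\psi_J$ for which $\mathbb E[F\mid\Sigma_{J,a}]-\mathbb E\psi_J(Z_a)$ is negligible for all $a$.*

**Proof:** We start with an urn estimate. Draw a fixed number of balls, in order and without replacement, leaving at least one in the urn. Let $P$ be the law of the sequence of colors. Let $P'$ be the law when a particular ball, of color $s$, is removed beforehand. This amounts to conditioning on that ball not being drawn. Bayes' rule gives $dP'/dP=X/\mathbb EX$, where $X$ counts the undrawn balls of color $s$. A hypergeometric variable has variance at most its mean, so
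$$d_{\rm TV}(P,P')\le(\mathbb EX)^{-1/2}. \tag{4}$$

Let $\kappa=\min\{\beta',\eta\}/8$ and $j=\lfloor\kappa h\rfloor$, and take $c_2\le\kappa$. Let $S$ be the set of entries of $a$. Let $S^+$ be the set of leaves of the subtrees of height $j$ that meet $S$, so that $|S^+|\le n^{2\kappa}$.

For $\mathcal L\setminus S^+\subseteq R\subseteq\mathcal L$, define a random vector $U^R$, indexed by the labels outside $J$, as follows. Erase each label independently with probability $\theta$, and give the erased labels the color $o$. Give the others colors drawn without replacement from $(W_b)_{b\in R}$, using $o$ if the urn runs out. Then apply $M$ to every coordinate. By Lemma 2, up to a negligible error,
$$\mathbb E[F\mid\Sigma_{J,a}]=\mathbb E\varphi(Y_a,U^{\mathcal L\setminus S}).$$

Except with negligible probability, $\mathcal G$ holds, $S^+\cap\mathcal R=\emptyset$, and at least $n^{2\eta}/2$ labels are erased. Condition on the internal states, $W$, $Y_a$ and the erased set, and assume these three events. Removing one leaf of $S^+$ from $R$ is then an instance of (4) with $\mathbb EX\ge n^{2\eta-\beta}/8\ge n^\eta$. So the conditional laws of all the $U^R$ are within $n^{2\kappa-\eta/2}$ of one another. In particular, we may replace $U^{\mathcal L\setminus S}$ by $U^{\mathcal L\setminus S^+}$.

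Given the states at height $j$, the vectors $Y_a$ and $U^{\mathcal L\setminus S^+}$ are independent. Apply Lemma 2, and then part 1 of Lemma 1 in each subtree meeting $S$. The conditional law of $Y_a$ is at expected distance at most $n^{-c}+C|J|^{C+1}\rho^j$ from the law of $Z_a$. This is negligible for small $c_2$.

We may therefore replace $Y_a$ by an independent copy of $Z_a$, and after that replace $U^{\mathcal L\setminus S^+}$ by $U^{\mathcal L}$. The function $\psi_J(z)=\mathbb E\varphi(z,U^{\mathcal L})$ does not depend on $a$. ∎

### 2.5 Proof of Theorem 3

The variance bound follows from Proposition 1 with $J$ empty.

For the tail bound, put $\varepsilon=Ct^B\rho^{2\ell}+n^{-c}$, with $C$ large and $c$ small. Let $\mathrm{Aut}_\ell$ be the group of permutations of $\mathcal L$ that map subtrees of height $\ell$ isomorphically onto one another. Fix $\gamma\in\mathrm{Aut}_\ell$. We claim that
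$$\mathcal E=\{\sigma:F(\sigma)-F(\gamma\sigma)>\varepsilon\}$$
has density less than $n^{-t}$.

Suppose otherwise, and choose $(J,a)$ to maximize $n^{-c_1|J|}\,\mathbb P[\mathcal E\mid\Sigma_{J,a}]$. The maximum is at least $n^{-t}$. So $|J|\le t/c_1$, and $\mathcal E'=\mathcal E\cap\Sigma_{J,a}$ has density at least $n^{-t}$ in $\Sigma_{J,a}$. By maximality, $\mathcal E'$ is $n^{c_1}$-global there. The same holds for $\gamma\mathcal E'$ in $\Sigma_{J,\gamma a}$. Since $t\le n^c$, Propositions 2 and 3 apply. Up to a negligible error,
$$\mathbb E[F(\sigma)-F(\gamma\sigma)\mid\mathcal E']=\mathbb E\psi_J(Z_a)-\mathbb E\psi_J(Z_{\gamma a}).$$
The vectors $Z_a$ and $Z_{\gamma a}$ have the same product of marginals on the subtrees of height $\ell$. By Lemma 1, the right side is $O(t^B\rho^{2\ell})$. The left side exceeds $\varepsilon$, a contradiction. This proves the claim.

Now take $\gamma$ uniform in $\mathrm{Aut}_\ell$. Given $\mathcal T_\ell$, the labelings $\sigma$ and $\gamma\sigma$ are independent and identically distributed. If $F(\sigma)>F_\ell+\varepsilon$, then $F(\sigma)-F(\gamma\sigma)>\varepsilon$ with conditional probability at least $1/2$. Hence $\mathbb P[F>F_\ell+\varepsilon]\le2n^{-t}$. The lower tail is symmetric. ∎

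## 3 Lower Bound on the Number of Rounds

**Proof of Theorem 1:** Let $c_*\le1$ and $C_*\ge1$ be the constants of Theorem 3, and set $c=\delta c_*/6$.

Condition on $\mathcal T_j$, where $j\le(1-\delta)h$, and number its components by their smallest labels. The tree above height $j$ is a uniformly labeled balanced tree with $n'=2^{h-j}\ge n^\delta$ leaves, carrying the same model. A query $\varphi$ induces a query on this smaller tree, namely its conditional expectation given the states at height $j$. The induced query has the same expectation and is determined by $\varphi$ and $\mathcal T_j$. So Theorem 3 applies conditionally, with $n'$ in place of $n$, to any query chosen as a function of $\mathcal T_j$.

Call round $i$ *large* if $N_i>n^c$. For a large round, put $t_i'=(t_i+2)/\delta$, and let $\ell_i$ be the least integer with $C_*(t_i')^B\rho^{2\ell_i}\le\varepsilon_i/2$. Then $2g\ell_i\le\ln(Ct_i^B/\varepsilon_i)$ for a suitable $C$. For other rounds put $\ell_i=0$. Let $j_i=\ell_1+\dots+\ell_i$. By (1), $j_r\le(1-\delta)h$.

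Define the *ideal answer* to a query in round $i$ to be the conditional median of its expectation given $\mathcal T_{j_i}$ if the round is large, and the conditional mean otherwise. Fix the private randomness, and run the algorithm on ideal answers. By induction, its queries in round $i$ are functions of $\mathcal T_{j_{i-1}}$, and its output is a function of $\mathcal T_{j_r}$. Given $\mathcal T_{j_r}$, there are $m!/2^{m-1}$ equally likely topologies, where $m=2^{h-j_r}\ge n^\delta$. So the ideal run succeeds with probability at most $1/n$.

We now bound the probability that some ideal answer violates its tolerance. In a large round we have $t_i'\le(n')^{c_*}$ and $(n')^{-c_*}\le\varepsilon_i/2$. Theorem 3 bounds the probability for that round by $4N_i(n')^{-t_i'}\le4n^{-2}$. In any other round, Chebyshev's inequality bounds it by $N_i\varepsilon_i^{-2}n^{-\delta c_*}\le n^{-3c}$.

Answer each query ideally when this is valid, and exactly otherwise. This is a valid way of answering, and the success probability is at most
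$$n^{-1}+r(4n^{-2}+n^{-3c})\le n^{-c}.\qquad∎$$

**Proof of Corollary 2:** Theorem 2 with $t=5$ and $\varepsilon=\varepsilon_0$ gives cost $O(\log^2n)$.

Conversely, suppose a schedule has cost at most $\kappa\ln^2n$, with $\kappa\le1$. Then $r$, $t_i$ and $1/\varepsilon_i$ are all $O(\ln^2n)$, so the size conditions of Theorem 1 hold. Take $\delta=1/2$ there. If $N_i>n^c$, then $\ln(2N_i)\ge ct_i\ln n$, and so
$$\ln\frac{Ct_i^B}{\varepsilon_i}\le C'\frac{t_i}{\varepsilon_i^2}\le\frac{C'}{c\ln n}\,\varepsilon_i^{-2}\ln(2N_i).$$
The left side of (1) is thus at most $(C'\kappa/c)\ln n$. For small $\kappa$ this is below $gh$, and the algorithm fails. ∎

## 4 A Matching Algorithm

The weights are now unknown numbers in $[f,g]$, and $\lambda:=2e^{-2g}>1$. In the Gaussian model put $X_v=Z_v$. In a GTR model put $X_v=\nu(Z_v)$, where $\nu$ is an eigenvector of $Q$ for the eigenvalue $-1$, with unit variance under $\pi$. Then $\mathbb E[X_v\mid Z_u]=e^{-\tau(u,v)}X_u$.

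### 4.1 Sparse Linear Estimators

A *statistic* is a linear combination $S$ of the variables $X_a$ at the leaves. It is also a linear combination of the root variable and the increments $X_v-e^{-\tau(u,v)}X_u$, where $u$ is the parent of $v$. In breadth-first order these are martingale differences of variance at least $1-e^{-2f}$. They are bounded in a GTR model and independent Gaussians otherwise. Hence
$$\mathbb P[|S|>x]\le2e^{-cx^2/\operatorname{Var}S}.$$

For statistics $S,S'$, let $\varphi_{S,S'}$ be the product $SS'$, truncated at $\pm C\ln(1/\varepsilon)$ and rescaled to $[0,1]$. If both variances are at most $2$ and $\varepsilon\le1/3$, an answer of tolerance $\varepsilon$ determines $\mathbb E[SS']$ up to $O(\varepsilon\ln(1/\varepsilon))$.

Put $V=4\lambda/(\lambda-1)$. A statistic $S_u$ of the leaves below $u$ is *good* if
$$\tfrac12\le\operatorname{Var}S_u\le2,\qquad b_u:=\mathbb E[S_uX_u]\ge(\operatorname{Var}S_u/V)^{1/2}.$$
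In that case $|\ln b_u|\le b_*:=\frac12\ln(2V)$. At a leaf, $X_u$ is good.

**Proposition 4 (One Stage).** *There is $c_0>0$ with the following property. Suppose that $\lambda^{\ell-1}\ge8$, $\varepsilon\le1/3$ and $\varepsilon\ln(1/\varepsilon)e^{2g\ell}\le c_0$. Suppose we know $\mathcal T_j$ and good statistics $S_u$ at height $j$. From answers of tolerance $\varepsilon$ to all the $\varphi_{S_u,S_v}$, we can compute $\mathcal T_{\min\{j+\ell,h\}}$ and, if $j+\ell<h$, good statistics at height $j+\ell$.*

*Each new statistic combines $s(\ell)$ old ones, where $2\le s(\ell)\le16e^{2g\ell}$. The coefficients lie in a finite set that depends on $\ell$ but not on $n$ or $\varepsilon$.*

**Proof:** Let $d(u,v)=-\ln\mathbb E[S_uS_v]$. For $u\ne v$, the Markov property gives
$$d(u,v)=\tau(u,v)-\ln b_u-\ln b_v.$$
Let $\hat d$ be the estimate obtained from the answers, with $\hat d=\infty$ if the estimated covariance is not positive. Put $\zeta=\min\{f/10,1/100\}$ and $D=2g\ell+4g+6b_*+3$. For small $c_0$, we have $|d-\hat d|\le\zeta$ whenever $\min\{d,\hat d\}\le D$.

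*Topology.* Suppose $\mathcal T_{j+i}$ is known, where $0\le i<\ell$. If it has two roots, they are siblings. Otherwise we define a dissimilarity $\Delta$ between its roots. For $i=0$ take $\Delta=d$. For $i\ge1$, choose for each root $x$ two descendants $x_1,x_2$ of height $j$ below different children, and set
$$\Delta(x,y)=\tfrac12\big[d(x_1,y_1)+d(x_2,y_2)-d(x_1,x_2)-d(y_1,y_2)\big]=\tau(x,y).$$
Define $\hat\Delta$ in the same way from $\hat d$, with value $\infty$ if any term used exceeds $D$. Every finite $\hat\Delta$ is within $2\zeta$ of $\Delta$, and $\hat\Delta(x,y)$ is finite if $\tau(x,y)\le4g+4b_*+2$.

Declare $x,y$ siblings if $\hat\Delta(x,y)\le2g+2b_*+1$ and there are no two further roots $x',y'$ for which
$$\hat\Delta(x,y)+\hat\Delta(x',y')-\hat\Delta(x,x')-\hat\Delta(y,y')>f$$
with all four terms finite. The terms $\ln b_u$ cancel in this expression, and its error is at most $8\zeta<f$. For true siblings its exact value is at most $0$, so they are accepted.

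Suppose non-siblings $x,y$ pass the first test. Then $\tau(x,y)\le2g+4b_*+2$. Take $x',y'$ to be their respective siblings. All four terms are finite, and the exact value is twice the distance between the two parents, hence at least $4f$. So $x,y$ are rejected. This determines $\mathcal T_{j+i+1}$.

*Statistics.* Let $x$ have height $j+\ell$. Let $y$ be a child of $x$, and let $u'$ be a vertex of height $j$ below the other child. Let $m$ be the least integer with $2^m\ge8e^{2g(\ell-1)}$. Then $m\le\ell-1$. Form a set $U$ of size $s(\ell)=2^m$ by choosing one vertex of height $j$ in each subtree rooted $m$ levels below $y$.

Start with $\sum_{u\in U}e^{\hat d(u,u')}S_u$. All the covariances involved are positive and known up to a factor $e^{\pm\zeta}$. Rescale the sum to have estimated variance $1$, and round each coefficient to an integer power of $e^\zeta$. The result $S_x$ has variance within a factor $e^{3\zeta}$ of $1$. The ratios of its coefficients are bounded in terms of $\ell$, so the coefficients lie in a finite set as claimed.

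Put $a_u=b_ue^{-\tau(y,u)}$, which is proportional to $e^{-d(u,u')}$ for $u\in U$. Up to a common scalar, the coefficients of $S_x$ are within factors $e^{\pm2\zeta}$ of those of
$$S^*=\frac1{|U|}\sum_{u\in U}\frac{S_u}{a_u}.$$
We have $\mathbb E[S^*X_x]\ge e^{-g}$. If $u\ne v$ have last common ancestor $w$, then $\mathbb E[S_uS_v]/(a_ua_v)=e^{2\tau(y,w)}$. For $i<m$, a fraction $2^{-i-1}$ of the ordered pairs have $w$ exactly $i$ levels below $y$. Therefore
$$\operatorname{Var}S^*\le\sum_{i\ge0}2^{-i-1}e^{2gi}+2^{-m}Ve^{2g(\ell-1)}\le\frac V8+\frac V8 .$$
It follows that $\operatorname{Var}S_x/b_x^2\le e^{8\zeta+2g}V/4\le V$. So $S_x$ is good. ∎

### 4.2 Proof of Theorem 2

Fix a large constant $\ell_0$ with $\lambda^{\ell_0-1}\ge8$, and let $s=s(\ell_0)$. Let $k\ge0$ be the largest integer with $5s^k\le t$. Let $\ell_1$ be the largest integer with $\varepsilon\ln(1/\varepsilon)e^{2g\ell_1}\le c_0$. For small $\varepsilon_0$ we have $\ell_1\ge\ell_0$.

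In a single round we perform $k$ stages of $\ell_0$ levels, followed by one stage of $\ell_1$ levels, stopping if the tree is complete. The queries of later stages are not known when the round begins, so we ask all the candidates.

A statistic produced after $i\le k$ short stages is given by a formula of depth $i$ and fan-in $s$. Its $s^i$ inputs are among the at most $n$ statistics known at the start of the round. Its at most $2s^i$ coefficients come from a fixed finite set. For large $n$ there are at most $n^{2s^i}$ such formulas. We submit $\varphi_{S,S'}$ for all pairs of formulas of equal depth, which takes at most
$$\sum_{i\le k}n^{4s^i}\le n^{5s^k}\le n^t$$
queries. The answers include everything needed to apply Proposition 4 $k+1$ times in succession.

Each round therefore gains $k\ell_0+\ell_1$ levels, and
$$2g(k\ell_0+\ell_1)\ge\frac{2g\ell_0}{2g\ell_0+\ln16}\,\ln\frac t5-2g\ell_0+\ln\frac1\varepsilon-\ln\ln\frac1\varepsilon-C .$$
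Choosing first $\ell_0$ large and then $\varepsilon_0$ small makes the right side at least $\ln(t/\varepsilon)/(1+\delta)$. ∎

## 5 Concluding remarks

On balanced trees in the KS regime, a procedure that relies only on polynomially many expectations of constant accuracy needs order $\log n$ rounds. Any improvement of the $\log^2n$ bound of [MRS11] must therefore go beyond fresh blocks sized by Hoeffding's inequality and a union bound. Some questions remain.

- What is the correct power of $t$ for a general rate matrix? Our algorithm is linear. Nonlinear estimators may extract more from a sparse set of leaves when reconstruction is possible beyond the KS bound.
- What is the exact tolerance needed for a fixed number of rounds, such as two? Theorem 1 requires $t/\varepsilon\le n^c$ for a small $c$.
- Can the rate in Theorem 2 be attained with an unknown rate matrix, or on unbalanced trees?
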